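# A Short Convergence Proof for Primary Frequency Control with Linearized Power Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen and You showed that a connected power network with linearized flows, Lipschitz monotone generation control, and strictly increasing Lipschitz load response at every bus runs a primal-dual algorithm for a cost minimization problem. They also showed that, when this problem is feasible, the network converges to a saddle point. We give an elementary proof of this theorem under the same hypotheses. The key is that a combination of momentum and line outflow is the output of a stable first-order filter driven by the frequency error. Together with the energy balance, this gives convergence with no invariance principle, no compactness argument, and no elimination of the algebraic equations. The same identity shows that their redesigned controller restores the nominal frequency and attains economic dispatch whenever the dispatch problem is feasible. Two of their further convergence claims need additional hypotheses, and we give counterexamples and corrected statements.**

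***Keywords*—Frequency control, primal-dual dynamics, deadband, differential-algebraic equations, power networks.**

## I. Introduction

After a change in demand, the generators and loads of a power network react to their local frequencies. Chen and You [3] explained what these reactions achieve together. The closed loop is a primal-dual gradient algorithm whose equilibria are the saddle points of a cost minimization problem [3, Theorem 1], and every trajectory converges to such a point [3, Theorem 4]. We refer to these two statements together as the main theorem.

The difficulty in proving convergence is that energy is dissipated through the frequencies but is also stored in the line flows. The usual remedy is LaSalle's invariance principle. This takes some preparation here, since buses without inertia obey algebraic equations and a meshed network has a continuum of equilibria.

We instead recover the flows from the frequencies. Let $u$ and $q$ be the frequency and flow errors, $M$ the inertia matrix, and $A$ the incidence matrix. For $w=kMu+Aq$, the flow terms cancel in $\dot w+kw$, which is therefore $O(|u|)$. Finite dissipation then forces $w\to0$ for every $k>0$, and two values of $k$ give $Mu\to0$ and $Aq\to0$.

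Sections IV-A and IV-B contain the complete proof of the main theorem. The later sections are supplements, which treat networks without frequency-sensitive load and the redesigned controller of [3]. There we show that [3, Corollary 5] and [3, Theorem 9] are false as stated, and we prove corrected versions.

## II. Related work

The primal-dual reading of the swing equations comes from Zhao, Topcu, Li, and Low [13]. Chen and You [3] extended it to nonlinear load response and deadbands. Their convergence proof follows the Lyapunov analysis of saddle point dynamics in [1], [6]; see also [4]. The passivity proof of Kasis, Devane, and Lestas [8] likewise uses LaSalle's principle. The shortest earlier argument that we know is the one of P. You and Mallada [12, Theorem 1 and Proposition 2], and Remark 5 compares it with ours.

Our energy function is the one used in those works. Deducing convergence from integrable dissipation is in the tradition of Barbălat [2] and Teel [11], and the filter estimate (6) is textbook material [5]. Recovering unmeasured states by stable filtering of measured ones is the idea of Luenberger's observer [10]. The use of conserved loop flows to determine the limit appears in [9]. Our contribution is to base the proof on identity (8), which we have not seen used for this theorem.

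The supplements draw on two further known ideas. Koerts, Bürger, van der Schaft, and De Persis [9] characterize oscillations in partly damped linear networks through eigenvectors. Holding and Lestas [7] show that the limiting motions of saddle point dynamics obey linear equations. Theorem 8 adapts both ideas.

## III. System Model

The network is a finite connected graph with arbitrarily oriented lines and incidence matrix $A$. Thus $AP$ is the vector of net outflows for line flows $P$. The kernel of $A^T$ is spanned by $\mathbf 1$, and the range of $A$ consists of the vectors with zero sum.

The buses are divided into synchronous generators $\mathcal N^M$, renewable generators $\mathcal N^R$, and loads $\mathcal N^L$. We write $\mathcal N^G=\mathcal N^M\cup\mathcal N^R$. The diagonal inertia matrix $M$ has $M_i>0$ on $\mathcal N^M$ and $M_i=0$ elsewhere. The line coefficients form a positive diagonal matrix $B$.

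Bus $i$ has frequency deviation $\omega_i$, constant uncontrolled load $P_i^I$, frequency-sensitive load $G_i(\omega_i)$, and generation $f_i(\omega_i)$. The hypotheses are those of [3], where $f_i$ is called $F_i$ or $H_i$:

- Each $G_i$ is Lipschitz and strictly increasing, with $G_i(0)=0$.
- For $i\in\mathcal N^G$, $f_i$ is Lipschitz, vanishes on a deadband $[-\delta_i/2,\delta_i/2]$ with $\delta_i\ge0$, and is strictly decreasing outside it. For $i\in\mathcal N^L$, $f_i=0$.

The net demand $\phi_i=G_i-f_i+P_i^I$ is then Lipschitz and strictly increasing. With functions acting componentwise, the dynamics [3, (4)–(7)] is

$$M\dot\omega=-\phi(\omega)-AP,\qquad \dot P=BA^T\omega. \tag{1}$$

Here $M\dot\omega$ means the derivative of $M\omega$, so the rows with $M_i=0$ are algebraic.

A *trajectory* is a solution on $[0,\infty)$. We require only that $M\omega$ and $P$ be locally absolutely continuous and that $\omega$ be locally bounded and right-continuous. Differential equations hold almost everywhere, and algebraic ones everywhere. Existence of trajectories is taken for granted in [3]; the Appendix verifies it for the main theorem.

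Throughout, $|\cdot|$ is the maximum norm and $\ell$ is a common Lipschitz constant of all $G_i,f_i,\phi_i$.

## IV. Reverse Engineering

### A. The dynamics as a primal-dual algorithm

The costs in [3] are $C_i^S(x)=\int_0^xG_i^{-1}$ and $C_i^G(x)=-\int_0^xf_i^{-1}$. The load and generation variables $P_i^S$ and $P_i^G$ lie in the ranges of $G_i$ and $f_i$, where these formulas are defined. In particular, $P_i^G=0$ on $\mathcal N^L$. The optimization problem is

$$\min_{P^S,P^G,P}\ \sum_i\big(C_i^S(P_i^S)+C_i^G(P_i^G)\big)\quad\text{subject to}\quad P^S+P^I+AP=P^G. \tag{2}$$

Its Lagrangian is

$$L=\sum_i\big(C_i^S(P_i^S)+C_i^G(P_i^G)\big)-\lambda^T(P^S+P^I+AP-P^G). \tag{3}$$

The reduced Lagrangian $\hat L$ is obtained by minimizing $L$ over $P^S,P^G$ and then maximizing over the $\lambda_i$ with $i\notin\mathcal N^M$. It is defined where this maximum is attained.

**Theorem 1.** *With $\lambda=\omega$, system (1) is the partial primal-dual gradient algorithm*

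$$\dot P=-B\nabla_P\hat L,\qquad \dot\lambda_i=M_i^{-1}\partial_{\lambda_i}\hat L\quad(i\in\mathcal N^M),$$

*in which the eliminated variables take their optimizing values. The saddle points of $L$ are exactly the equilibria of (1), with $P^S=G(\lambda)$ and $P^G=f(\lambda)$.*

*Proof:* For a continuous nondecreasing function $h$ and $x$ in its range, Young's inequality states that

$$sx\le\int_0^sh+\int_{h(0)}^xh^{-1},\quad\text{with equality if and only if }x=h(s). \tag{4}$$

Indeed, for $x=h(s)$ this is the area identity for the graph of $h$. For other $x$, the excess is $\int_{h(s)}^x(h^{-1}(y)-s)\,dy>0$.

Apply (4) to $G_i$ at $s=\lambda_i$, and to $f_i(-\,\cdot)$ at $s=-\lambda_i$. The minimum of $L$ over $P^S,P^G$ is attained exactly at $G(\lambda),f(\lambda)$, and it equals

$$\sum_i\Big(\lambda_iy_i-\int_0^{\lambda_i}\phi_i\Big),\qquad y=-AP. \tag{5}$$

The $i$th term is maximal in $\lambda_i$ exactly when $\phi_i(\lambda_i)=y_i$. For $i\notin\mathcal N^M$ these conditions are the algebraic rows of (1). By (4), the maximal value is $\int_{\phi_i(0)}^{y_i}\phi_i^{-1}$, whose derivative in $y_i$ is again $\lambda_i$. Hence $\nabla_P\hat L=-A^T\lambda$, and $\partial_{\lambda_i}\hat L=y_i-\phi_i(\lambda_i)$ for $i\in\mathcal N^M$. These give the differential rows.

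Finally, $L$ is minimal in $(P^S,P^G,P)$ exactly when $P^S=G(\lambda)$, $P^G=f(\lambda)$, and $A^T\lambda=0$. It is maximal in $\lambda$ exactly when the constraint in (2) holds. Together these are the equilibrium equations. ■

### B. Equilibria and convergence

Feasibility of (2) is used throughout [3], where it appears as Slater's condition. It is automatic if some $G_i$ maps onto $\mathbb R$, and without it there is no saddle point.

**Proposition 2.** *If (2) is feasible, then (1) has an equilibrium $(\omega^*\mathbf 1,P^*)$.*

*Proof:* Summing the constraints at a feasible point and using monotonicity gives $\sum_i\phi_i(-K)\le0\le\sum_i\phi_i(K)$ for large $K$. So $\sum_i\phi_i(\omega^*)=0$ for some $\omega^*$, and $AP^*=-\phi(\omega^*\mathbf 1)$ has a solution. ■

Call a measurable function $x$ on $[0,\infty)$ *negligible* if, for every $\varepsilon>0$, there is an integrable $\rho\ge0$ with $|x|\le\varepsilon+\rho$. Sums of negligible functions are negligible, and so is any measurable function that is $O(|x|)$ with $x$ negligible.

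For $k>0$, locally absolutely continuous $w$, and integrable $\rho\ge0$, we have

$$|\dot w+kw|\le\varepsilon+\rho\quad\Longrightarrow\quad\limsup_{t\to\infty}|w(t)|\le\varepsilon/k. \tag{6}$$

To see this, integrate the derivative of $e^{kt}w$ to get $|w(t)|\le e^{-k(t-T)}|w(T)|+\varepsilon/k+\int_T^\infty\rho$ for $t\ge T$. Let $t\to\infty$ and then $T\to\infty$.

**Lemma 3.** *Suppose that $u$ and $r$ are negligible, that $Mu$ and $q$ are locally absolutely continuous, and that*

$$M\dot u=-r-Aq,\qquad \dot q=BA^Tu. \tag{7}$$

*Then $Mu\to0$, $Aq\to0$, and $q$ converges.*

*Proof:* For $k>0$, the vector $w=kMu+Aq$ satisfies

$$\boxed{\ \dot w+kw=(k^2M+ABA^T)\,u-kr.\ } \tag{8}$$

The right side is negligible, so $w\to0$ by (6). Taking $k=1$ and $k=2$ gives $Mu\to0$ and $Aq\to0$.

The difference $q(t)-q(0)$ lies in the range of $BA^T$. The matrix $A$ is injective on that subspace, since $ABA^T\theta=0$ gives $(A^T\theta)^TB(A^T\theta)=0$. So convergence of $Aq$ implies convergence of $q$. ■

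**Theorem 4.** *If (2) is feasible, every trajectory of (1) converges to an equilibrium, that is, to a saddle point of $L$.*

*Proof:* Put $u=\omega-\omega^*\mathbf 1$, $q=P-P^*$, and $g_i(s)=\phi_i(\omega^*+s)-\phi_i(\omega^*)$. Then (7) holds with $r=g(u)$, and

$$\frac{d}{dt}\,\frac12\big(u^TMu+q^TB^{-1}q\big)=-\sum_iu_ig_i(u_i)=:-D. \tag{9}$$

The energy and all the terms of $D$ are nonnegative, so $D$ is integrable. Given $\varepsilon>0$, let $c>0$ be the least of the numbers $|g_i(\pm\varepsilon)|$. If $|u_i|>\varepsilon$, then $c|u_i|\le D$. Thus

$$|u|\le\varepsilon+D/c. \tag{10}$$

Hence $u$ is negligible, and so is $g(u)=O(|u|)$. By Lemma 3, $q$ converges, $Aq\to0$, and $u_i\to0$ wherever $M_i>0$. Where $M_i=0$, we have $g_i(u_i)=-(Aq)_i\to0$, so $u_i\to0$ by strict monotonicity. The limit satisfies $\omega=\omega^*\mathbf 1$ and $AP=AP^*$, so it is an equilibrium. ■

This completes the proof of the main theorem.

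**Remark 5.** *The arguments of [3] and [12] rest on the same energy, but for system (1) they need four further steps:*

1. *eliminating the algebraic variables to obtain a saddle point flow;*
2. *applying the invariance principle, which rests on compactness and invariance of limit sets;*
3. *identifying the invariant set;*
4. *centering a second Lyapunov function at a limit point, to obtain convergence to a single equilibrium.*

*Lemma 3 and inequality (10) replace all four. They also avoid a regularity issue. The appendix of [3] assumes a locally Lipschitz vector field, but the reduced field contains $\phi_i^{-1}$. This inverse is not locally Lipschitz at a load bus with the admissible response $G_i(s)=s^3/(1+s^2)$.*

### C. Deadbands without frequency-sensitive load

The supplements use two more elementary facts. First, a square-integrable $x$ is negligible, since $|x|\le\varepsilon+|x|^2/\varepsilon$. Second, for locally absolutely continuous $x$, a constant $K$, and integrable $\rho\ge0$, we have the following form of Barbălat's lemma:

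$$x\text{ negligible and }|\dot x|\le K+\rho\quad\Longrightarrow\quad x\to0. \tag{11}$$

Indeed, (6) gives $\limsup|x|\le(K+1)/k$ for every $k>0$.

**Theorem 6.** *Let all $G_i$ be identically zero, let $\mathcal N^G\ne\emptyset$, and suppose that $\omega^*$ solves $\sum_if_i(\omega^*)=\sum_iP_i^I$. Along every trajectory of (1), $f_i(\omega_i)\to f_i(\omega^*)$ for all $i$. Moreover:*

*(a) If $\sum_iP_i^I=0$, the distance from each generator frequency to its deadband tends to zero.*

*(b) If $|\omega^*|>\delta_i/2$ for every generator, the trajectory converges to an equilibrium. This applies when $\sum_iP_i^I\ne0$ and all deadbands are equal.*

*Proof:* Define $P^*,u,q,g,D$ as before. By (9), $Mu$ and $q$ are bounded and $D$ is integrable. Since $|g(u)|^2\le\ell D$, the function $g(u)$ is negligible.

At a load bus, $(Aq)_i=0$ at all times. Hence $(ABA^Tu)_i=0$, so $u_i$ is a weighted mean of its neighbors' values. By connectivity, $|u|$ is attained at a generator. For large $\varepsilon$ we have $g_i(\pm\varepsilon)\ne0$ at every generator, so (10) holds for that $\varepsilon$, with $c$ taken over the generators.

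On $\mathcal N^M$, the derivative of $g_i(u_i)$ is bounded, by (7). Elsewhere it equals $-(ABA^Tu)_i$, which is controlled by (10). Now (11) gives $g(u)\to0$. This is the first assertion, and the choice $\omega^*=0$ gives (a).

In case (b), (10) holds for every $\varepsilon>0$, so Lemma 3 shows that $q$ converges and $Aq\to0$. Also $g(u)\to0$ forces $u_i\to0$ at the generators, and hence everywhere. ■

Part (a) is [3, Theorem 6], in the asymptotic sense in which it is proved there. Corollary 5 of [3] asserts the conclusion of (b) for nonzero total load and arbitrary deadbands. The next example refutes that assertion.

### D. A three-bus example

Join bus 1 to buses 2 and 3. Let all three be synchronous generators, with $M_i=B_{ij}=1$, $G_i=0$, and $f_i$ of slope $-1$ outside its deadband. Take $\delta=(2,6,6)$ and $P^I=(-1,0,0)$, so that $\omega^*=2$. Then

$$\omega=(2,\ 2+\cos t,\ 2-\cos t),\qquad P_{21}=\sin t,\qquad P_{31}=-\sin t$$

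solves (1), because buses 2 and 3 stay in their deadbands and their flows cancel at bus 1. The total load is nonzero, yet the frequencies do not converge.

## V. Forward Engineering

We return to strictly increasing $G_i$. The redesigned control [3, (32)–(39)] has internal states $\mu,Q$ and positive diagonal gain matrices $\Xi,\Gamma$:

$$\begin{aligned}M\dot\omega&=f(\omega+\mu)-G(\omega)-P^I-AP,&\dot P&=BA^T\omega,\\ \Xi^{-1}\dot\mu&=f(\omega+\mu)-P^I-AQ,&\dot Q&=\Gamma A^T\mu.\end{aligned} \tag{12}$$

Its Lagrangian is $L-\mu^T(P^I+AQ-P^G)$. As in the last paragraph of the proof of Theorem 1, the saddle points are the equilibria, now with $P^G=f(\lambda+\mu)$. The target is the economic dispatch problem

$$\min_{P^G,P}\ \sum_iC_i^G(P_i^G)\quad\text{subject to}\quad P^I+AP=P^G. \tag{13}$$

If (13) is feasible, the argument of Proposition 2 gives a scalar $\gamma$ and a flow $P^*$ with $P^I+AP^*=f(\gamma\mathbf 1)$.

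### A. Frequency recovery and economic dispatch

**Theorem 7.** *Suppose that (13) is feasible. Along every trajectory of (12), $\omega\to0$, and the generation $f(\omega+\mu)$ and the flows $P$ converge to a solution of (13).*

*Proof:* Put $q=P-P^*$, $m=\mu-\gamma\mathbf 1$, $z=Q-P^*$, and $d=f(\gamma\mathbf 1)-f(\omega+\mu)$. Then (12) becomes two systems of the form (7):

$$\begin{aligned}M\dot\omega&=-(G(\omega)+d)-Aq,&\dot q&=BA^T\omega,\\ \Xi^{-1}\dot m&=-d-Az,&\dot z&=\Gamma A^Tm.\end{aligned} \tag{14}$$

The sum of their energies, formed as in (9), has derivative

$$-\omega^TG(\omega)-(\omega+m)^Td\le-\omega^TG(\omega)-|d|^2/\ell.$$

So $m$ and $z$ are bounded, $d$ is square-integrable, and $\omega$ is negligible as in (10). By Lemma 3, $M\omega\to0$, $Aq\to0$, and $q$ converges.

Let $e=f(\gamma\mathbf 1)-f(\mu)$. Since $|e-d|\le\ell|\omega|$, the function $e$ is negligible. Also $|\dot e|\le\ell|\dot m|=O(1+|d|^2)$, so $e\to0$ by (11). At a bus with $M_i=0$,

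$$G_i(\omega_i)+\big(f_i(\mu_i)-f_i(\mu_i+\omega_i)\big)=-e_i-(Aq)_i\to0.$$

Each of the two terms on the left is zero or has the sign of $\omega_i$. Hence $G_i(\omega_i)\to0$. It follows that $\omega\to0$ and $d\to0$.

The limit is feasible for (13) and has $P^G=f(\gamma\mathbf 1)$. By (4), this vector minimizes $\sum_i(C_i^G(P_i^G)+\gamma P_i^G)$. Since $\sum_iP_i^G$ is constant on the feasible set, the limit is optimal. ■

This gives [3, Theorems 10 and 11], the former again in its asymptotic sense, and removes the convergence assumption from the latter.

### B. Convergence of the controller states

Theorem 9 of [3] asserts that the whole state, including $\mu$ and $Q$, converges whenever $\sum_iP_i^I\ne0$. The exact condition involves

$$\Lambda=\Xi A\Gamma A^T,\qquad \mathcal N^\gamma=\{i\in\mathcal N^G:\ |\gamma|\ge\delta_i/2\}.$$

**Theorem 8.** *Suppose that (13) is feasible and $\sum_iP_i^I\ne0$. Every trajectory of (12) converges to a saddle point if and only if no eigenvector of $\Lambda$ vanishes on $\mathcal N^\gamma$.*

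*Proof:* The matrix $\Lambda$ is similar to a symmetric positive semidefinite matrix, and its kernel is spanned by $\mathbf 1$. Some generator has $|\gamma|>\delta_i/2$, since $\sum_if_i(\gamma)\ne0$.

Suppose that a real eigenvector $v$ vanishes on $\mathcal N^\gamma$. Its eigenvalue is then some $\sigma^2>0$. For small $a\ne0$, the functions

$$\omega=0,\qquad q=0,\qquad m=av\cos\sigma t,\qquad z=(a/\sigma)\,\Gamma A^Tv\sin\sigma t$$

give $d=0$ and solve (14). This trajectory does not converge.

Conversely, suppose that there is no such eigenvector. From the proof of Theorem 7, $(m,z)$ is bounded and $d,e\to0$. Take any $t_n\to\infty$ along which $(m,z)(t_n)$ converges. By variation of constants, $(m,z)(t_n+t)$ tends to a bounded solution $(\bar m,\bar z)(t)$ of the second line of (14) with $d=0$. Since $\ddot{\bar m}=-\Lambda\bar m$, we have a finite expansion

$$\bar m(t)=c\mathbf 1+\sum_{\sigma>0}(a_\sigma\cos\sigma t+b_\sigma\sin\sigma t),\qquad a_\sigma,b_\sigma\in\ker(\Lambda-\sigma^2I).$$

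Moreover, $e\to0$ gives $f_i(\gamma+\bar m_i(t))=f_i(\gamma)$. At a generator with $|\gamma|>\delta_i/2$ this forces $\bar m_i\equiv0$, and so $c=0$. At a generator with $|\gamma|=\delta_i/2$, the trigonometric sum $\bar m_i$ has one sign and mean zero, so it also vanishes.

Thus all $a_\sigma,b_\sigma$ vanish on $\mathcal N^\gamma$, and they must be zero. Every limit point of $m$ is therefore zero, so $m\to0$. Lemma 3, with $\Xi^{-1},\Gamma$ in place of $M,B$, shows that $z$ converges and $Az\to0$. The limit is an equilibrium. ■

The condition can fail under the hypotheses of [3]. In the network of Section IV-D, make buses 2 and 3 load buses, and take $G_i(s)=s$ and identity gains $\Xi,\Gamma$. Then $\mathcal N^\gamma=\{1\}$, and $(0,1,-1)$ is an eigenvector of $\Lambda$. The controller states can oscillate forever, although the physical variables converge by Theorem 7.

## VI. Conclusion

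We have proved the main theorem of Chen and You under its original hypotheses. Young's inequality identifies the algorithm, and the two identities (8) and (9) give convergence. The same identities yield frequency recovery and economic dispatch for the redesigned controller when dispatch is feasible. Synchronization without frequency-sensitive load, and convergence of the controller states, can fail. Theorem 6 gives a sufficient condition for the former, and Theorem 8 gives the exact condition for the latter when the total load is nonzero.

## Appendix: Existence of Trajectories

Under the hypotheses of Theorem 4, every initial state satisfying the algebraic rows of (1) starts a unique trajectory. This fact is not used in the proofs above.

Substituting $\omega_i=\phi_i^{-1}(-(AP)_i)$ for $i\notin\mathcal N^M$ gives a differential equation with continuous right side on an open set. Peano's theorem provides a maximal solution, and (9) bounds $P$ and the frequencies on $\mathcal N^M$.

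Choose $K$ larger than this frequency bound and than $|\omega(0)|$. Set

$$W=\sum_{i\notin\mathcal N^M}\big(\phi_i(\omega_i)-\phi_i(K)\big)^+,\qquad S(t)=\{i:\omega_i(t)>K\}.$$

Then $W(0)=0$, and almost everywhere $\dot W=-\sum B_{ij}(\omega_i-\omega_j)\le0$, where the sum is over lines joining $i\in S(t)$ to $j\notin S(t)$. Hence $\omega_i\le K$ for all $i$, and symmetrically $\omega_i\ge-K$. The solution stays in a compact subset of the domain, so it is global. Uniqueness follows by applying the computation (9) to the difference of two solutions.
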